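\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin = 1.2in]{geometry}

\newcommand{\ex}{{\mathrm{E}}}
\newcommand{\var}{{\mathrm{Var}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof of the Accuracy Bound for\\ Gaussian Predictive Process Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Tokdar's tail bounds on the uniform error of a Gaussian predictive process. The original proof uses Orlicz norms, a chaining inequality and an entropy integral. We replace these by an induction on the number of points, whose step is one application of the Cauchy--Schwarz inequality. The argument works for every norm on the domain, and gives smaller constants and a better dependence on the residual variance. It also clarifies the original statement, which leaves the norm unspecified. For the maximum norm we recover that statement in every dimension $p$, and for the Euclidean norm whenever $p \le 3690$. We show that the Euclidean statement is false for very large $p$, and prove a corrected version, valid for all $p$, with the best possible power of $p$.
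\end{abstract}

\section{Introduction}

Gaussian process models are expensive to fit to large data sets, and low rank approximations are a standard remedy. The predictive process \citep{tokdar07, banerjee08} is one of these. It replaces a process $\omega$ by its conditional mean given its values at a few points, called knots. The largest variance $\kappa^2$ of the resulting error is a convenient measure of accuracy, but it concerns one point at a time. Theorem 2.1 of \citet{tokdar11} shows that $\kappa$ also controls the error at all points simultaneously, and this justifies the adaptive choice of knots proposed there.

The difficulty in that theorem is the supremum over a continuum. \citet{tokdar11} handles it by quoting a chaining inequality for Orlicz norms \citep[Lemma 3.4]{pollard90}, and then estimating packing numbers and an entropy integral. The textbook alternative combines the entropy bound of \citet{dudley67} with Gaussian concentration; see \citet{adler90}. For stationary processes, \citet{wang20} obtain a uniform error of order $\kappa\sqrt{\log(1/\kappa)}$, again by appeal to a general maximal inequality.

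We show that none of these tools is needed. We first state the theorem in a strengthened form (Section \ref{accuracy}) and explain why its constant must depend on the norm (Section \ref{norm}). In Section \ref{subdiv} we prove the only lemma required. It rests on the observation that a process restricted to a small cube, and recentered at a point of that cube, satisfies the original assumptions at half the scale and has one point fewer to control. The theorem then follows from Markov's inequality (Appendix \ref{appndx}).

Proving a maximal inequality by splitting the index set and inducting on its size is a classical technique for partial sums. The closest precedents we know are the exponential bounds of \citet{moricz79, moricz80} and \citet{moricz82}; see also \citet{moricz94} and \citet{kevei11}. The use of nested cubes goes back to Kolmogorov's chaining argument. Our contribution is an induction hypothesis that reproduces itself exactly, so that a single step deals with all scales and yields explicit constants in all dimensions.

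\section{Predictive process approximation}

\subsection{Definition}

Let $\omega = (\omega(t), t \in T)$ be a zero mean Gaussian process on a compact set $T \subset \mathbb{R}^p$. Given knots $t_1, \ldots, t_m \in T$, $m \ge 1$, the predictive process and its residual are
\[
\nu(t) = \ex\{\omega(t) \mid \omega(t_1), \ldots, \omega(t_m)\}, \qquad \xi(t) = \omega(t) - \nu(t).
\]
The residual is a zero mean Gaussian process that vanishes at the knots. Since conditional expectation is an orthogonal projection,
\begin{equation}
\var\{\xi(s) - \xi(t)\} \le \var\{\omega(s) - \omega(t)\}, \qquad s, t \in T.
\label{contract}
\end{equation}
Write $\kappa^2 = \sup_{t \in T} \var\{\xi(t)\}$ and $\kappa_S^2 = \sup_{t \in S} \var\{\xi(t)\}$ for $S \subset T$. As usual, $\sup_{t \in T}|\xi(t)|$ refers to a separable version, so that it almost surely equals the supremum over a fixed countable subset of $T$.

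\subsection{Accuracy bound}
\label{accuracy}

\begin{thm}
\label{main}
The residual process satisfies the following bounds for every $\epsilon > 0$.
\begin{enumerate}
\item[(i)] Suppose $T \subset [a,b]^p$ and $\var\{\omega(s) - \omega(t)\} \le c^2\|s - t\|^2$ for $s, t \in T$, where $c > 0$ and $\|\cdot\|$ is any norm on $\mathbb{R}^p$. Let $D$ be the diameter of $[a,b]^p$ in this norm. Then $\kappa \le cD$ and
\begin{equation}
P\left(\sup_{t \in T}|\xi(t)| > \epsilon\right)
\le 3\exp\left\{-\frac{\epsilon^2}{8p\kappa^2\log(12cD/\kappa)}\right\}
\le 3\exp\left(-\frac{\epsilon^2}{24pcD\kappa}\right).
\label{tail}
\end{equation}
\item[(ii)] For every nonempty finite $S \subset T$,
\begin{equation}
P\left(\max_{t \in S}|\xi(t)| > \epsilon\right)
\le 3\exp\left\{-\frac{\epsilon^2}{2\kappa_S^2(1 + \log|S|)}\right\}.
\label{tail2}
\end{equation}
\end{enumerate}
The bounds are read as zero when $\kappa = 0$ or $\kappa_S = 0$, respectively.
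\end{thm}

The proof is in Appendix \ref{appndx}. Part (ii) implies the second part of Theorem 2.1 of \citet{tokdar11}, which has the larger denominator $9\kappa_S^2(2 + \log|S|)$. The first part of that theorem asserts, under the assumptions of (i), that
\begin{equation}
P\left(\sup_{t \in T}|\xi(t)| > \epsilon\right) \le 3\exp\left(-\frac{\epsilon^2}{B^2\kappa}\right)
\label{orig}
\end{equation}
with $B = 27\sqrt{2pc(b-a)}$, that is, $B^2 = 1458\,pc(b-a)$. The norm is not named there, but the packing number estimate in the proof is the one for the maximum norm. For this norm $D = b - a$, and (\ref{tail}) gives (\ref{orig}) in every dimension, with 24 in place of 1458.

\citet{tokdar11} also remarks that $\kappa$ in (\ref{orig}) can be replaced by $\kappa^{2(1-\eta)}$, $0 < \eta < 1$, after changing $B$. Since $\log x \le x^{2\eta}/(2\eta)$, the first bound in (\ref{tail}) proves this with $B^2 = (4p/\eta)(12cD)^{2\eta}$.

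\subsection{Need for specifying the norm}
\label{norm}

For the Euclidean norm $D = \sqrt{p}\,(b-a)$, and Theorem \ref{main} gives (\ref{orig}) with
\begin{equation}
B^2 = 24\,p^{3/2}c(b-a).
\label{euclid}
\end{equation}
This is smaller than the original constant whenever $p \le 3690$. No proof can give the original constant for all $p$, as the following example shows.

Let $Z_0, \ldots, Z_p$ be independent standard normal variables and $Z = (Z_1, \ldots, Z_p)'$. Take $\omega(t) = Z_0 + t'Z$ on $T = [-1,1]^p$, with a single knot at the origin. Then $\xi(t) = t'Z$, $c = 1$ and $\kappa = \sqrt{p}$. The supremum of $|\xi|$ is $\sum_{j=1}^p |Z_j|$, which has mean $p\sqrt{2/\pi} > 0.79p$ and variance less than $p$. By Chebyshev's inequality it exceeds $p/2$ with probability at least $1 - 12/p$. So (\ref{orig}) with $\epsilon = p/2$ requires
\[
1 - 12/p \le 3\exp\{-p^{3/2}/(4B^2)\}.
\]
With the original $B$, the right hand side is $3\exp(-\sqrt{p}/11664)$. For $p \ge 2 \times 10^8$ this is below $0.9$, and the inequality fails. Moreover, for $p \ge 24$ any valid constant must satisfy $B^2 \ge p^{3/2}/(4\log 6)$. Thus the power of $p$ in (\ref{euclid}) cannot be lowered. We have not determined the first dimension in which the original constant fails.

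\section{A maximal inequality via subdivision}
\label{subdiv}

The only Gaussian estimate we use is that a zero mean normal variable $Y$ with variance at most $\sigma^2$ satisfies
\begin{equation}
\ex\, e^{\lambda|Y|} \le \ex\, e^{\lambda Y} + \ex\, e^{-\lambda Y} \le 2e^{\lambda^2\sigma^2/2}, \qquad \lambda > 0.
\label{mgf}
\end{equation}
Fix a norm on $\mathbb{R}^p$ and a constant $c > 0$. A maximum over the empty set is taken to be zero.

\begin{lem}
\label{key}
Let $F$ be a finite subset of a cube of diameter $D$ in $\mathbb{R}^p$, and let $\sigma > 0$. Let $X$ be a zero mean Gaussian process on $F$ with
\[
\var\{X(t)\} \le \sigma^2, \qquad \var\{X(s) - X(t)\} \le c^2\|s - t\|^2, \qquad s, t \in F.
\]
Then, for every $\lambda > 0$ and every positive integer $n \ge 2cD/\sigma$,
\[
\ex \exp\left\{\lambda \max_{t \in F}|X(t)|\right\} \le 2(2n)^p e^{2\lambda^2\sigma^2}.
\]
\end{lem}

\begin{proof}
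We induct on $|F|$, for all cubes and all $X, \sigma, \lambda, n$ at once. The claim is trivial for empty $F$. Otherwise, cut the cube into $n^p$ equal cubes of diameter $D/n$, assigning each boundary point to one of them. This partitions $F$ into at most $n^p$ nonempty sets $F_j$. Pick $s_j \in F_j$ and put
\[
M_j = \max_{t \in F_j \setminus \{s_j\}} |X(t) - X(s_j)|.
\]
The set $F_j \setminus \{s_j\}$ has fewer points than $F$. On it, the process $X - X(s_j)$ has the same increments as $X$, and variance at most $(cD/n)^2 \le (\sigma/2)^2$. Also $2 \ge 2c(D/n)/(\sigma/2)$. So the induction hypothesis applies with $(D/n, \sigma/2, 2\lambda, 2)$ in place of $(D, \sigma, \lambda, n)$. It and (\ref{mgf}) give, respectively,
\[
\ex\, e^{2\lambda M_j} \le 2 \cdot 4^p e^{2\lambda^2\sigma^2}, \qquad
\ex\, e^{2\lambda|X(s_j)|} \le 2e^{2\lambda^2\sigma^2}.
\]
Since $|X(t)| \le M_j + |X(s_j)|$ on $F_j$, the Cauchy--Schwarz inequality yields
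\[
\ex \exp\left\{\lambda \max_{t \in F}|X(t)|\right\}
\le \sum_j \ex\left\{e^{\lambda M_j} e^{\lambda|X(s_j)|}\right\}
\le n^p \cdot 2 \cdot 2^p e^{2\lambda^2\sigma^2}. \qedhere
\]
\end{proof}

\section{Discussion}

The induction closes because two effects cancel. The Cauchy--Schwarz inequality doubles $\lambda$ and recentering halves $\sigma$, so $\lambda\sigma$ does not change. At the same time the square root reduces the inherited factor $4^p$ to $2^p$, which keeps the count of cubes from accumulating.

Unrolling the induction would display a chain of nested cubes, so the underlying geometry is the classical one. A direct chaining proof, however, must build approximations at every scale, telescope along them, bound a maximum at each level and sum a series. Lemma \ref{key} needs one partition and no series. It also controls exponential moments, so no concentration inequality is needed to obtain a tail bound. The price is the exponent $\epsilon^2/(8\kappa^2)$ in (\ref{chernoff}) below, where Gaussian concentration gives $\epsilon^2/(2\kappa^2)$ to leading order as $\epsilon \to \infty$.

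\appendix
\section{Technical details}
\label{appndx}

\begin{proof}[Proof of Theorem \ref{main}]
If $\kappa$ or $\kappa_S$ is zero, the corresponding supremum vanishes almost surely, so we assume they are positive. Note that if $q \in [0,1]$ and $k \ge 1$, then
\begin{equation}
q \le e^{k - x} \quad \text{implies} \quad q \le q^{1/k} \le 3e^{-x/k}.
\label{root}
\end{equation}

(i) By (\ref{contract}), $\var\{\xi(s) - \xi(t)\} \le c^2\|s - t\|^2$. Taking $s$ to be a knot gives $\kappa \le cD$. Put $r = cD/\kappa \ge 1$ and $n = \lceil 2r \rceil \le 3r$, so that $2(2n)^p \le (12r)^p$. Apply Lemma \ref{key} to $\xi$, with $\sigma = \kappa$, on finite sets increasing to a countable set that determines the supremum. Monotone convergence gives
\[
\ex \exp\left\{\lambda \sup_{t \in T}|\xi(t)|\right\} \le (12r)^p e^{2\lambda^2\kappa^2}.
\]
By Markov's inequality with $\lambda = \epsilon/(4\kappa^2)$,
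\begin{equation}
P\left(\sup_{t \in T}|\xi(t)| > \epsilon\right) \le (12r)^p \exp\left(-\frac{\epsilon^2}{8\kappa^2}\right).
\label{chernoff}
\end{equation}
Now (\ref{root}) with $k = p\log(12r)$ gives the first inequality in (\ref{tail}). The second holds because $\log(12r) \le \log 12 + r - 1 \le 3r$.

(ii) By (\ref{mgf}) with $\lambda = \epsilon/\kappa_S^2$, Markov's inequality and a union bound,
\[
P\left(\max_{t \in S}|\xi(t)| > \epsilon\right) \le 2|S|\exp\left(-\frac{\epsilon^2}{2\kappa_S^2}\right).
\]
Then (\ref{root}) with $k = 1 + \log|S|$ gives (\ref{tail2}).
\end{proof}

\end{document}
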